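\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}

\title{\large\bf OPTIMAL TRACKING OF MULTIPLE TRANSIENT CHANGES\\ UNDER FAMILYWISE ERROR CONTROL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data stream leaves its base distribution an unknown number of times and returns to it each time. Baron and Malov showed that a self-correcting CUSUM controls the familywise rates of false alarms and false readjustments over a known horizon $n$. A sequential scheme is constructed here that controls both rates over an infinite horizon and also has nearly optimal delays. Each delay is bounded by a Neyman--Pearson sample size $N$ plus $O(\log N)$, and a lower bound of the same form is proved. Up to this term and constant factors in the error probabilities, the scheme resolves intervals as short as any retrospective method can. For normal data, it separates short disorders that are only of order $\log\log n$ apart, where the self-correcting CUSUM needs order $\log n$. Familywise control and first-order optimality persist when both means are unknown.
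\end{abstract}

\section{Introduction to the tracking of transient changes}

In a transient change, a process moves from an in-control distribution $F$ to an out-of-control distribution $G$ and later moves back. Contamination of drinking water \cite{GFN} and the passage of a space object through a field of view \cite{TBKN} are examples. When such disorders recur, the observer must signal the start and the end of each one, and errors of both kinds accumulate.

Detection of the start of a transient change is optimized in \cite{GFN,TH,TBKN}. For one permanent change, Huang and Veeravalli \cite{HV} bound the delay that can be guaranteed with high probability under a constraint on the false alarm probability. Their upper and lower bounds agree in order of magnitude. Delays of logarithmic order for several changes in an unknown mean are obtained in \cite{YPWR}, and the regret of a restarted CUSUM is studied in \cite{GIZ}. Retrospective identification of well-separated segments is treated in \cite{JCL}. For general multiple changes in the mean, \cite{VFLR} gives retrospective detection conditions that are optimal up to constant factors.

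The closest work is that of Baron and Malov \cite{BM21}. Their self-correcting CUSUM alternates between looking for a disorder and looking for a readjustment. Their main result \cite[Proposition 4.1]{BM21} bounds its familywise false alarm rate (FAR) by $\alpha$ and its familywise false readjustment rate (FRR) by $\beta$, whatever the number of changes. Its thresholds require the horizon $n$ and equal $\log(n/\alpha)+O(1)$ and $\log(n/\beta)+O(1)$; see \cite{BM25}. That proposition does not say which changes are found, or how soon.

This article strengthens it. The main result, Proposition~\ref{prop:main}, gives the same control without a horizon, together with simultaneous bounds on all delays. The horizon is replaced by an \emph{exposure} $V_i$ attached to the $i$th change-point, which can be exponentially smaller than $n$. A disorder is detected almost as quickly as by a Neyman--Pearson test of level $\alpha/V_i$ that is told where the disorder begins, and likewise for readjustments.

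Section~\ref{sec:one} proves two lemmas on a single interval. Section~\ref{sec:multi} contains the scheme and the main result. Lower bounds for all sequential and all retrospective methods follow in Section~\ref{sec:opt}, and unknown means are treated in Section~\ref{sec:nuis}. The Appendix shows that the scheme of \cite{BM21} falls short of these bounds already in the leading term.

\section{Testing one transient change interval}\label{sec:one}

In Sections~\ref{sec:one}--\ref{sec:opt}, $F$ and $G$ are known, distinct and mutually absolutely continuous, with densities $f$ and $g$. Put $Y_t=\log\{g(X_t)/f(X_t)\}$ and $S_t=Y_1+\dots+Y_t$, and assume that
\begin{equation}\label{mom}
\E_F|Y_1|^3+\E_G|Y_1|^3<\infty .
\end{equation}
Positive constants $c,C,C_0,C_1,\dots$ depend only on $F$ and $G$ unless stated otherwise. A tilde marks the object obtained by interchanging $F$ and $G$.

A test of $F$ against $G$, possibly randomized, \emph{has errors $(p,q)$} if its Type I and Type II error probabilities are at most $p$ and $q$. Let $N(p,q)\ge1$ be the least sample size for which such a test exists. If $p<1$ and $q\le1/4$, the data processing inequality for the Kullback--Leibler divergence gives $N(p,q)\,\E_GY_1\ge\frac34\log(1/p)-\log2$. Hence
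\begin{equation}\label{KL}
\log(1/p)\le C\,N(p,q).
\end{equation}

\subsection{A mixture of tilted likelihood ratios}

For $0\le\lambda\le1$, let $\kappa(\lambda)=-\log\E_Fe^{\lambda Y_1}$. Under $\P_\lambda$, the observations are i.i.d.\ with Chernoff's tilted density $e^{\kappa(\lambda)}g^\lambda f^{1-\lambda}$ \cite{Ch}. The function $\kappa$ is strictly concave and vanishes at $0$ and $1$. The mean $\mu(\lambda)=\E_\lambda Y_1=-\kappa'(\lambda)$ increases continuously from $\mu(0)<0$ to $\mu(1)>0$. Let $\lambda_0$ be one half of the root of $\mu$, and define
\begin{equation}\label{Lambda}
\Lambda_{s,t}=\log\left[\frac1{1-\lambda_0}\int_{\lambda_0}^1
\exp\{\lambda(S_t-S_s)+(t-s)\kappa(\lambda)\}\,d\lambda\right].
\end{equation}
Mixtures of this kind are classical when $G$ is unknown \cite{Lai,PS}. Here $G$ is known, and mixing serves to make one statistic efficient for all Type II error probabilities at once.

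Ville's inequality \cite{Ville} states that a nonnegative supermartingale started at $1$ ever reaches $e^h$ with probability at most $e^{-h}$. It applies to $e^{\Lambda_{s,t}}$, $t\ge s$, which is a martingale under $F$.

By \eqref{mom}, the third absolute moment of $Y_1$ under $\P_\lambda$ is bounded in $\lambda$, and its variance is continuous and positive on $[0,1]$. By the Berry--Esseen theorem, the distribution function of the standardized sum $S_L$ is therefore within $CL^{-1/2}$ of the normal one, uniformly in $\lambda$. It follows that there are $B,L_0,C_1$ such that, for $L\ge L_0$, $0\le\lambda\le1$ and $Z=S_L-L\mu(\lambda)$,
\begin{equation}\label{local}
\begin{gathered}
\P_\lambda(0<Z\le B)\ge L^{-1/2},\qquad \P_\lambda(-B\le Z<0)\ge L^{-1/2},\\
\sup_z\P_\lambda(z\le Z\le z+1)\le C_1L^{-1/2}.
\end{gathered}
\end{equation}
We combine these estimates with a change of measure, in the manner of Bahadur and Ranga Rao \cite{BR}.

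\subsection{An interval with a known start}

A logarithmic number of extra observations lets the statistic \eqref{Lambda} improve the level of any test by a polynomial factor, with no loss of power.

\begin{lemma}\label{lem:NP}
For every $A\ge1$ there is $C_A=C_A(F,G)$ with the following property. Suppose that a test on $L$ observations has errors $(p,q)$, where $0<q\le1/4$ and $0<p\le ALq$. Then, for every integer $d\ge L+C_A\log(2L)$,
\[
\P_G\{e^{\Lambda_{0,d}}<Ad^4/p\}\le q .
\]
\end{lemma}

\begin{proof}
A test may ignore observations. After enlarging $C_A$, we may thus assume that $L$ exceeds any given constant depending on $A,F,G$.

\emph{Step 1.} For any $\lambda\in[0,1]$ and $x=L\mu(\lambda)$, \eqref{local} gives
\begin{equation}\label{tail}
\P_F(S_L>x)=\E_\lambda\bigl[e^{-\lambda S_L-L\kappa(\lambda)};\,S_L>x\bigr]
\ge e^{-\lambda x-L\kappa(\lambda)-B}L^{-1/2}.
\end{equation}
We claim that $\lambda\in[\lambda_0,1]$ can be chosen so that
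\begin{equation}\label{two}
\P_F(S_L>x)\le p,\qquad \P_G(S_L<x)\le q .
\end{equation}
By the Neyman--Pearson lemma, \eqref{two} holds if $x$ is a $q$-quantile of $S_L$ under $G$. This quantile is below $L\mu(1)$, because $\P_G\{S_L<L\mu(1)\}>1/4$ for large $L$. If it is at least $L\mu(\lambda_0)$, the claim follows. Otherwise take $\lambda=\lambda_0$. This raises $x$ and so preserves the first inequality. For the second, Markov's inequality and \eqref{tail} give
\[
\P_G(S_L<x)\le e^{(1-\lambda_0)x-L\kappa(\lambda_0)}\le e^{x+B}L^{1/2}p
\le Ae^{L\mu(\lambda_0)+B}L^{3/2}q .
\]
Since $\mu(\lambda_0)<0$, this is at most $q$ for large $L$.

\emph{Step 2.} Put $r=d-L$, $\zeta=1-\lambda_0/2$, $\gamma=\kappa(\lambda_0/2)/2$ and $w=\gamma r-(S_d-S_L)$. The variable $w$ is independent of $S_L$, and $\E_Ge^{\zeta w}=e^{\zeta\gamma r-2\gamma r}\le e^{-\gamma r}$. In particular, $\P_G(w>-B)\le e^{B-\gamma r}$.

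On the first $L$ observations, $d\P_G/d\P_\lambda=e^{(1-\lambda)S_L-L\kappa(\lambda)}$. Let $Q=e^{(1-\lambda)x-L\kappa(\lambda)}L^{-1/2}$. By \eqref{local}, for all $z>0$,
\[
\P_G(x\le S_L<x+z)\le C_1(1+z)e^{(1-\lambda)z}Q\le C_2e^{\zeta z}Q,
\qquad \P_G(x-B\le S_L<x)\ge e^{-B}Q .
\]
Conditioning on $w$, we obtain
\[
\P_G(S_L<x+w)-\P_G(S_L<x)\le Q\bigl\{C_2e^{-\gamma r}-e^{-B}(1-e^{B-\gamma r})\bigr\}.
\]
The right side is negative once $r$ exceeds a constant. By \eqref{two}, therefore, $\P_G(S_d<x+\gamma r)\le q$.

\emph{Step 3.} The function $u(\xi)=\xi(x+\gamma r)+d\kappa(\xi)$ has Lipschitz constant at most $Cd$ on $[0,1]$. By \eqref{tail} and \eqref{two},
\[
u(\lambda)\ge\lambda x+L\kappa(\lambda)+\lambda_0\gamma r
\ge\log(1/p)-B-\tfrac12\log L+\lambda_0\gamma r .
\]
Restrict the integral in \eqref{Lambda} to an interval of length $1/(4d)$ adjacent to $\lambda$. On the event $\{S_d\ge x+\gamma r\}$ this gives $e^{\Lambda_{0,d}}\ge c\,e^{\lambda_0\gamma r}d^{-3/2}/p$. Since $d\le L(1+r)$, the last expression is at least $Ad^4/p$ for all $r\ge C_A\log(2L)$, if $C_A$ is large enough.
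\end{proof}

\subsection{An interval at an unknown place}

Now let a disorder of length $L$ start at one of $D$ consecutive times, chosen uniformly. The likelihood ratio against no change is $D^{-1}\sum_{u=0}^{D-1}Z_u$, where $Z_u=e^{S_{u+L}-S_u}$. Define
\begin{equation}\label{rho}
\rho(D,L)=\E_F\min(D,e^{S_L})=D\,\P_F(e^{S_L}\ge D)+\P_G(e^{S_L}<D).
\end{equation}
This is the union bound for the total error of a scan over the $D$ windows. The next lemma shows that no test improves on it by more than a constant factor, although the windows overlap. The proof starts with the change of measure of Siegmund and Yakir \cite{SY}.

\begin{lemma}\label{lem:scan}
For all integers $D,L\ge1$, \ $\E_F\min\bigl(1,D^{-1}\sum_{u=0}^{D-1}Z_u\bigr)\ge c\,\rho(D,L)$.
\end{lemma}

\begin{proof}
Write $\Sigma=\sum_uZ_u$ and $\rho=\rho(D,L)$, and define probability measures by $d\mathbb Q_u=\rho^{-1}\min(D,Z_u)\,d\P_F$. For any $C\ge1$,
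\[
\E_F\min(1,\Sigma/D)=\sum_u\E_F\frac{Z_u}{\max(D,\Sigma)}
\ge\frac{\rho}{CD}\sum_u\mathbb Q_u\{\Sigma\le C\max(D,Z_u)\}.
\]
It suffices to find $C$ for which each of the last probabilities is at least $1/2$.

Under $\mathbb Q_u$, the observations outside $(u,u+L]$ are i.i.d.\ from $F$, and those inside are exchangeable. Let $\phi(z)=\E_F\min(D,ze^{S_{L-1}})$. An inside observation has density $f\phi(g/f)/\E_F\phi(e^{Y_1})$. Since $\min(1,z)\le\phi(z)/\phi(1)\le\max(1,z)$, this density is at most $(f+g)/\int\min(f,g)$. Thus the inside log-likelihood ratios have second moments at most a constant $C_3$.

Let $s_1,\dots,s_L$ be their partial sums, and put $\ep=-\mu(0)/3$. By exchangeability, $s_k/k-s_L/L$ is a reverse martingale. Its second moment is at most $C_3/k$, by the variance formula for sampling without replacement. Doob's maximal inequality on the ranges $2^j\le k<2^{j+1}$ gives
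\[
\mathbb Q_u\{|s_k-ks_L/L|>\ep k+B_1\text{ for some }k\}
\le\sum_{j\ge0}\frac{C_3\,2^{-j}}{(\ep+B_12^{-j-1})^2}.
\]
The right side tends to zero as $B_1\to\infty$. The same bound holds for sums taken from the right end of the window. For a large constant $B_1$, each of the following events therefore has $\mathbb Q_u$-probability at least $5/6$.
\begin{itemize}
\item[--] For every $k$, deleting $k$ terms from either end of the window leaves a sum of at most $s_L^++\ep k+B_1$.
\item[--] For every $k$, the $k$ outside terms adjacent to either end have sum at most $-2\ep k+B_1$. This follows from the strong law of large numbers.
\item[--] $\sum_{|u'-u|\ge L}Z_{u'}\le6D$. This is Markov's inequality, as each term has mean one.
\end{itemize}
On their intersection, $Z_{u\pm k}\le\max(1,Z_u)e^{2B_1-\ep k}$ for $1\le k<L$, and hence $\Sigma\le C\max(D,Z_u)$.
\end{proof}

\section{Multiple transient changes and the familywise error rates}\label{sec:multi}

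Independent observations arrive up to a horizon $n\le\infty$. They follow $G$ on the disorder intervals $(a_k,b_k]$, $1\le k\le K\le\infty$, and $F$ elsewhere. List the change-points as $\nu_{2k-1}=a_k$ and $\nu_{2k}=b_k$, with $\nu_0=0$ and, for finite $K$, $\nu_{2K+1}=n$. This list is called the \emph{configuration}. Its segments have lengths $\Delta_i=\nu_{i+1}-\nu_i\ge1$.

An estimated disorder $(\widehat a_k,\widehat b_k]$ is a \emph{false alarm} if it contains no out-of-control observation. An interval $(\widehat b_k,\widehat a_{k+1}]$ is a \emph{false readjustment} if it contains no in-control observation. An unfinished interval extends to $n$. FAR and FRR are the probabilities of at least one error of the respective kind. Closed intervals are used in \cite{BM21}, so every error in that sense is also an error here.

A sequential procedure gives signals at stopping times $\tau_1<\tau_2<\dots$, where odd signals are alarms and even ones are readjustments. It \emph{tracks} the configuration if it gives exactly $2K$ signals and $\nu_i<\tau_i\le\nu_{i+1}$ for all of them.

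\subsection{The detection scheme}

Fix $\alpha,\beta\in(0,1)$. Put $\alpha_i=\alpha$ for odd $i$, $\alpha_i=\beta$ for even $i$, and $\tau_0=0$. \emph{Stage} $i$ is the interval $(\tau_{i-1},\tau_i]$, of length $T_i$. A time $t=\tau_{i-1}+j$ in this stage has \emph{age} $j$. We write $l\equiv i$ when $l$ and $i$ have the same parity.

\begin{itemize}
\item[(i)] At age $j$ of stage $i$, compute the threshold
\begin{equation}\label{h}
h_t=\log\frac{3v_t\log^3(ev_t)}{\alpha_i},\qquad\text{where}\quad
v_t=j+\sum_{l<i,\ l\equiv i}\min(T_l,j).
\end{equation}
\item[(ii)] In an odd stage, signal at the first time $\tau_i=t$ for which $\max_{\tau_{i-1}\le s<t}\Lambda_{s,t}\ge h_t$. In an even stage, use $\widetilde\Lambda_{s,t}$.
\item[(iii)] Estimate $\nu_i$ by the largest maximizing $s$ at time $\tau_i$, denoted by $\widehat\nu_i$. Put $\widehat a_k=\widehat\nu_{2k-1}$ and $\widehat b_k=\widehat\nu_{2k}$.
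\end{itemize}

The alternation of stages is taken from \cite{BM21}. Increasing thresholds are combined with Ville's inequality in \cite{HV}, where they grow with calendar time. The clock $v_t$ instead counts only the time spent at ages up to $j$ in stages of the current type. It has the form of the total time on test in life testing \cite{ES}. It drops back at the start of each stage, yet the total error spent stays bounded.

\begin{lemma}\label{lem:budget}
On every sample path, the sum of $e^{-h_t}$ over all times in odd stages is at most $5\alpha/6$. Over even stages it is at most $5\beta/6$.
\end{lemma}

\begin{proof}
Label a time of age $j$ in stage $i$ by $(j,r)$, where $r$ is the number of stages $l\le i$ with $l\equiv i$ and $T_l\ge j$. Distinct times of the same parity receive distinct labels, and $v_t\ge jr$. Two applications of the integral test give
\[
\sum_{j,r\ge1}\frac1{jr\log^3(ejr)}
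\le\sum_{j\ge1}\frac1j\left\{\frac1{\log^3(ej)}+\frac1{2\log^2(ej)}\right\}\le\frac52 .
\]
Multiply by $\alpha/3$ or $\beta/3$.
\end{proof}

\subsection{Error rates, delays and precision}

The \emph{exposure} of the $i$th change-point is the deterministic counterpart of $v_t$,
\[
V_i=\sum_{1\le l\le i,\ l\equiv i}\min(\Delta_{l-1},\Delta_{i-1}).
\]
It is at most $i\Delta_{i-1}$. It is also at most the total time spent before $\nu_i$ in the state that is being left. For a constant $C_0$ fixed in the proof below, write
\[
N^+(p,q)=N(p,q)+\lceil C_0\log\{2N(p,q)\}\rceil .
\]

\begin{proposition}[Main result]\label{prop:main}
For every $n\le\infty$ and every configuration with $0\le K\le\infty$, the scheme (i)--(iii) has the following properties.
\begin{enumerate}
\item The expected numbers of false alarms and false readjustments are at most $\alpha$ and $\beta$. In particular,
\[
\mathrm{FAR}\le\alpha\quad\text{and}\quad\mathrm{FRR}\le\beta .
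\]
This remains true if the state of each observation is chosen after seeing the previous observations.
\item Take any $1/4\ge q_1\ge q_2\ge\dots>0$. Put $p_i=\min(\alpha_i/V_i,\,q_i)$, and let $d_i=N^+(p_i,q_i)$ for odd $i$ and $d_i=\widetilde N^+(p_i,q_i)$ for even $i$. Let $\mathcal T$ be the event that exactly $2K$ signals are given and $\nu_i<\tau_i\le\nu_i+d_i$ for all of them. If $\Delta_i\ge d_i$ for $1\le i\le2K$, then
\[
\P(\mathcal T)\ge1-\alpha-\beta-\sum_{i\le2K}q_i .
\]
\item Under the same condition, $\P(\mathcal T,\ |\widehat\nu_i-\nu_i|\ge r)\le Ce^{-cr}$ for all $i\le2K$ and $r\ge1$.
\end{enumerate}
\end{proposition}

The scheme uses none of $n$, $K$, $V_i$ or $q_i$. Part 2 therefore holds for all choices of $(q_i)$ with one and the same scheme.

\begin{proof}
We give the arguments for odd stages. Even stages are symmetric.

\emph{Part 1.} Let $E_s$ be the event that $s+1$ lies in an odd stage and, for some $t>s$, the observations $X_{s+1},\dots,X_t$ are all in control and $\Lambda_{s,t}\ge h_{s+1}$. The stage containing $s+1$ and the value $h_{s+1}$ are known at time $s$. The process
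\[
e^{\Lambda_{s,t}}\,\mathbf 1\{X_{s+1},\dots,X_t\text{ are in control}\},\qquad t\ge s,
\]
is a nonnegative supermartingale started at $1$, even when states are chosen from the past. By Ville's inequality and Lemma~\ref{lem:budget},
\[
\sum_{s\ge0}\P(E_s)\le\E\sum_{s\ge0}e^{-h_{s+1}}\mathbf 1\{s+1\text{ lies in an odd stage}\}\le\alpha .
\]
Now $\widehat a_k<\tau_{2k-1}\le\widehat b_k$, and $h_t$ increases within a stage. So if the $k$th alarm is false, then $E_s$ occurs for $s=\widehat a_k$. Different alarms have different $\widehat a_k$, which proves the bound.

\emph{Part 2.} Let $A\ge1$ be a constant, chosen below independently of $C_0$. Take $C_0\ge\max(C_A,\widetilde C_A)$ from Lemma~\ref{lem:NP}. Since $\Delta_i\ge d_i$, that lemma shows that
\begin{equation}\label{evid}
\exp(\Lambda_{\nu_i,\nu_i+d_i})\ge Ad_i^4/p_i
\end{equation}
fails with probability at most $q_i$. Consider the event on which no $E_s$ occurs, \eqref{evid} holds for all odd $i$, and the corresponding statements hold for even stages. Its probability is at least $1-\alpha-\beta-\sum q_i$. We show by induction that it implies $\mathcal T$.

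Suppose that $\nu_l<\tau_l\le\nu_l+d_l$ for $1\le l<i$. Then $\nu_{i-1}\le\tau_{i-1}\le\nu_i$. A signal $\tau_i\le\nu_i$ would come from an in-control window and would imply some $E_s$. Hence $\tau_i>\nu_i$.

Suppose that stage $i$ is still running at $t=\nu_i+d_i$. Its age is $j\le\Delta_{i-1}+d_i$, and $T_l\le\Delta_{l-1}+d_l$ for $l<i$. We claim that
\[
\min(T_l,j)\le\min(\Delta_{l-1},\Delta_{i-1})+d_i\qquad(l<i,\ l\equiv i).
\]
If $\Delta_{l-1}\ge\Delta_{i-1}$, this follows from the bound on $j$. Otherwise $V_l\le V_i$ and $q_l\ge q_i$, so $d_l\le d_i$, and it follows from the bound on $T_l$. All segment lengths are at least one, so summation gives $v_t\le(1+d_i)V_i\le2d_iV_i$.

By \eqref{KL}, $\log V_i\le\log(1/p_i)\le Cd_i$. Thus $\log(ev_t)\le C_4d_i$, where $C_4\ge1$ does not depend on $C_0$. With $A=6C_4^3$,
\[
e^{h_t}\le Ad_i^4\,V_i/\alpha_i\le Ad_i^4/p_i .
\]
The start $s=\nu_i$ is available in step (ii), so \eqref{evid} forces a signal at $t$. This completes the induction. If $K<\infty$, a signal after $\tau_{2K}$ would again imply some $E_s$, so there is none.

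\emph{Part 3.} Write $\nu=\nu_i$ and $s=\widehat\nu_i$. On $\mathcal T$ we have $\nu_{i-1}\le s<\nu_{i+1}$ and $\Lambda_{s,\tau_i}\ge\Lambda_{\nu,\tau_i}$. Therefore the integrand in \eqref{Lambda} for the start $s$ is at least that for the start $\nu$ at some $\lambda\in[\lambda_0,1]$.

If $s=\nu+k$ with $k\ge1$, this gives $S_{\nu+k}-S_\nu\le0$. These observations follow $G$, so the probability is at most $e^{-k\kappa(1/2)}$.

If $s=\nu-k$, it gives $S_\nu-S_{\nu-k}\ge-k\kappa(\lambda_0)/\lambda_0$, because $\kappa(\lambda)/\lambda$ decreases. These observations follow $F$. Markov's inequality with exponent $\lambda_0/2$ bounds the probability by $\exp[-k\{\kappa(\lambda_0/2)-\kappa(\lambda_0)/2\}]$. The rate is positive by strict concavity. Summing over $k\ge r$ finishes the proof.
\end{proof}

\begin{remark}
(i) Take $q_i=\delta/(2i^2)$ with $\delta\le1/2$. Chernoff's bound gives $N(p,q)\le C\log(1/p)$ for $p\le q\le1/4$. Hence even infinitely many changes are all tracked, with probability at least $1-\alpha-\beta-\delta$, provided that
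\[
\Delta_i\ge C\log\{i\Delta_{i-1}/(\alpha\beta\delta)\}\quad\text{for all }i\ge1 .
\]
A long quiet period enters this condition only for the segment that follows it.

(ii) Part 1 does not use \eqref{mom}. It also holds for any $F$ and $G$ that are not mutually singular. In that case take $\lambda_0=1/2$ and read the integrand in \eqref{Lambda} as a product over the window, with $0\cdot\infty=0$.

(iii) Since $v_t\le n$, the threshold \eqref{h} never exceeds the threshold of \cite{BM21} by more than $3\log\log(en)+C$; see the Appendix. Unlike the ordinary CUSUM, the statistic in step (ii) has no one-step recursion.
\end{remark}

\section{Optimality among sequential and retrospective methods}\label{sec:opt}

\subsection{The delay at a given configuration}

We first show that the exposure cannot be replaced by an essentially smaller quantity. The statement is given for alarms; readjustments are symmetric.

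Fix a configuration, an odd $i$, and deadlines $d_l\le\Delta_l$ for $1\le l\le i$, with $d_0=0$. For an arbitrary sequential procedure, call $\tau_l$ \emph{on time} if $\nu_l<\tau_l\le\nu_l+d_l$. Call it \emph{premature} if $\tau_l\le\nu_l$ and all earlier signals are on time.

Fix an integer $L\ge1$, put $m_l=\min(\Delta_{l-1},\Delta_{i-1})$, and consider the pairs $(l,s)$ with
\begin{equation}\label{pairs}
l\le i\ \text{ odd},\qquad \nu_{l-1}+d_{l-1}\le s\le\nu_{l-1}+m_l-L .
\end{equation}
Let $\P_{l,s}$ be the law of the data when $\nu_l$ is moved to the earlier time $s$. The moved change-point has exposure at most $V_i$. Let $H_{l,s}$ be the event that $\tau_1,\dots,\tau_{l-1}$ are on time and $\tau_l>s$.

\begin{proposition}\label{prop:delay}
Let $\alpha/V_i\le q\le1/4$, and let $m_l\ge2(d_{l-1}+L)$ for all odd $l\le i$. Suppose that, under the given configuration, a procedure gives a premature alarm with probability at most $\alpha$, and its first $i$ signals are all on time with probability at least $1/2$. If
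\begin{equation}\label{cond}
\P_{l,s}(\tau_l>s+L\mid H_{l,s})\le q\quad\text{for all pairs \eqref{pairs}},
\end{equation}
then $L\ge N-C\log(2N)$, where $N=N(\alpha/V_i,q)$.
\end{proposition}

\begin{proof}
We use a blocking argument in the spirit of \cite{Lai}, pooled over all the in-control periods. For each $l$, let $s$ run through \eqref{pairs} in steps of $L$. This gives at least $m_l/(2L)$ values, and so at least $V_i/(2L)$ pairs in all. The events $H_{l,s}\cap\{\tau_l\le s+L\}$ are disjoint, and each implies a premature alarm. Also $\P(H_{l,s})\ge1/2$. For some pair, therefore,
\[
\P(\tau_l\le s+L\mid H_{l,s})\le p:=4L\alpha/V_i .
\]
The event $H_{l,s}$ is determined by $X_1,\dots,X_s$, which have the same law under $\P$ and $\P_{l,s}$. Condition on it and regard these observations as a randomization. Then $\{\tau_l\le s+L\}$ is a test on $X_{s+1},\dots,X_{s+L}$ with errors $(p,q)$.

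Apply Lemma~\ref{lem:NP} with $A=4$ and $d=L+\lceil C_A\log(2L)\rceil$. The test $\{e^{\Lambda_{0,d}}\ge4d^4/p\}$ has Type II error at most $q$. By Markov's inequality its level is at most $p/(4d^4)\le\alpha/V_i$. Thus $N\le d$. This proves the claim when $L\le N$, and otherwise it is trivial.
\end{proof}

In the setting of Proposition~\ref{prop:main}(2), with $\alpha+\beta+\sum q_l\le1/2$, the scheme (i)--(iii) meets both requirements on the procedure. It also satisfies \eqref{cond} with $q=q_i$ and $L=d_i$, because the bound $v_t\le2d_iV_i$ holds at $t=s+d_i$ on $H_{l,s}$. The upper and lower bounds on the delay thus differ by $O(\log N)$, at the same $\alpha$ and $q$. We do not determine the best constant in this term.

\subsection{The shortest recoverable intervals}

Let $K_0\le m\le n<\infty$. Denote by $\mathcal C=\mathcal C(n,m,K_0,L,M)$ the class of configurations with horizon $n$, at most $K_0$ disorders and at most $m$ out-of-control observations, in which every disorder has length at least $L$ and every in-control period has length at least $M$.

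\begin{proposition}\label{prop:class}
Let $0<\delta\le1/4$.
\begin{enumerate}
\item The scheme (i)--(iii) with $\alpha=\beta=\delta/4$ tracks every configuration in $\mathcal C$ with probability at least $1-\delta$ if
\[
L\ge N^+\Bigl(\frac\delta{4n},\frac\delta{4K_0}\Bigr)\quad\text{and}\quad
M\ge\widetilde N^+\Bigl(\frac\delta{4m},\frac\delta{4K_0}\Bigr).
\]
\item Let $K_0\ge2$ and $4K_0(L+M)\le m\le n/2$. Suppose that some estimator $\widehat K$, which may use the whole sample and the parameters of $\mathcal C$, has $\P(\widehat K\ne K)\le\delta$ throughout $\mathcal C$. Then
\[
L\ge N\Bigl(\frac{C\delta}n,\frac{C\delta}{K_0}\Bigr)\quad\text{and}\quad
M\ge\widetilde N\Bigl(\frac{C\delta}m,\frac{C\delta}{K_0}\Bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For Part 1, apply Proposition~\ref{prop:main} with $q_i=\delta/(4K_0)$. Here $V_i\le n$ for odd $i$ and $V_i\le m$ for even $i$.

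For Part 2, let $D=\lfloor n/(2K_0)\rfloor$. Place $K_0$ blocks of length $D+L$, separated from each other and from the ends of the sample by at least $M$ in-control observations. They fit because $2K_0(L+M)\le n/2$. Take independent fair bits $\xi_k$. If $\xi_k=1$, put a disorder of length $L$ in block $k$, at an independent uniform choice among the first $D$ positions. Every outcome belongs to $\mathcal C$, and $K=\sum\xi_k$.

Given the data $X$, the bits are independent. The quantity $\E\,|\E\{(-1)^{\xi_k}\mid X\}|$ is the total variation distance between the two possible laws of block $k$. By Lemma~\ref{lem:scan} it is at most $1-c\rho(D,L)$. Taking $\widehat K$ to be an integer, as we may, we obtain
\[
1-2\delta\le\E(-1)^{\widehat K+K}\le\E\,\bigl|\E\{(-1)^K\mid X\}\bigr|\le\{1-c\rho(D,L)\}^{K_0}.
\]
Hence $\rho(D,L)\le4\delta/(cK_0)$. By \eqref{rho} and $D\ge n/(4K_0)$, the test $\{e^{S_L}\ge D\}$ has errors $(C\delta/n,\,C\delta/K_0)$. This is the bound on $L$.

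For the bound on $M$, start from the single disorder $(M,M+m]$ and let $D=\lfloor m/(2K_0)\rfloor$. Inside it, place $K_0-1$ blocks of length $D+M$, at distance at least $L$ from each other and from its ends. If $\xi_k=1$, insert an in-control period of length $M$ in block $k$. Now $K=1+\sum\xi_k$, and the same argument applies with $F$ and $G$ interchanged.
\end{proof}

Thus, on these classes, signalling every change before the next one occurs is essentially no harder than counting the changes after all the data have been seen.

For example, let $F$ and $G$ be normal with unit variance and means $\theta_0<\theta_1$, and put $I=(\theta_1-\theta_0)^2/2$. Then $N(p,q)=\widetilde N(p,q)=\lceil(z_p+z_q)^2/(2I)\rceil$ for $p+q<1$, where $z_p$ is the upper $p$-quantile of the standard normal law. For a fixed, sufficiently small $\delta$ and $m\to\infty$, both parts of Proposition~\ref{prop:class} give, to first order, the critical lengths
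\begin{equation}\label{crit}
L^*=\frac{(\sqrt{\log n}+\sqrt{\log K_0})^2}{I},\qquad
M^*=\frac{(\sqrt{\log m}+\sqrt{\log K_0})^2}{I}.
\end{equation}
The same expression governs exact support recovery for sparse normal means \cite{BNST}.

The Appendix shows that the scheme of \cite{BM21} misses both limits. If $K_0$ is bounded and $m$ is of order $\log n$, then $M^*\sim I^{-1}\log\log n$, whereas that scheme needs $M\ge(1-o(1))I^{-1}\log n$. If $K_0\sim n^\gamma$ with $0<\gamma<1$, then $L^*\sim(\sqrt\gamma+1)^2I^{-1}\log n$, whereas that scheme needs the larger constant $(\sqrt\gamma+\sqrt{1+\gamma})^2$.

\section{Nuisance parameters. Changes between unknown means}\label{sec:nuis}

Suppose now only that the observations are independent and that $\E e^{z(X_t-\E X_t)}\le e^{z^2/2}$ for all real $z$. Their mean is $\theta_0$ in control and $\theta_1>\theta_0$ out of control. Both means are unknown, and there is no training sample. The false alarm bound for unknown parameters in \cite[Proposition 5.1]{BM21} is asymptotic and covers an initial stretch of fewer than $\sqrt n$ observations. That model allows a different parameter in each disorder. With a common $\theta_1$, both rates can be controlled at all times.

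Every observation has mean at least $\theta_0$. An upper confidence bound for $\theta_0$ therefore stays valid even if its sample contains undetected disorders. Let $r_j(s)$ and $\bar X_j(s)$ be the number and the average of the observations up to time $s$ that had age at most $j$ in an odd stage. Put
\[
U_s=\inf_{j\ge1}\bigl\{\bar X_j(s)+w(j,r_j(s))\bigr\},\qquad
w(j,r)=\sqrt{\frac2r\log\frac{6j(j+1)r(r+1)}\alpha},
\]
with $U_s=\infty$ if there are no such observations. Keep the thresholds \eqref{h}. In an odd stage $i$, signal at the first $t$ for which some $s\in[\tau_{i-1},t)$ satisfies
\begin{equation}\label{rule}
\sum_{u=s+1}^t(X_u-U_s)\ge\sqrt{2\ell\,[h_t+\log\{\ell(\ell+1)\}]},\qquad \ell=t-s .
\end{equation}
Let $\widehat\nu_i$ be the largest such $s$. In even stages, apply the same construction to the observations $-X_t$ from even stages, with $\beta$ in place of $\alpha$.

\begin{proposition}\label{prop:nuis}
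This scheme has $\mathrm{FAR}\le\alpha$ and $\mathrm{FRR}\le\beta$ for all $\theta_0<\theta_1$, all $n\le\infty$ and all configurations.

Moreover, fix $\alpha,\beta,\theta_0,\theta_1$ and $\ep>0$, and let $m\to\infty$. If $L\ge(1+\ep)L^*$ and $M\ge(1+\ep)M^*$, with $L^*,M^*$ from \eqref{crit}, then it tracks the configuration with probability at least $1-\alpha-\beta-o(1)$, uniformly over $\mathcal C(n,m,K_0,L,M)$.
\end{proposition}

\begin{proof}
Fix $j$. Whether $X_t$ enters $\bar X_j$ is known at time $t-1$. Optional stopping of the exponential supermartingale gives the following bound for either sign: the probability that $r$ observations are selected and their centered sum deviates by at least $x$ in that direction is at most $e^{-x^2/(2r)}$. Summing over $j$ and $r$ shows that $U_s\ge\theta_0$ for all $s$, except with probability $\alpha/6$.

On this event, an in-control window that satisfies \eqref{rule} also satisfies it with $\theta_0$ and $h_{s+1}$ in place of $U_s$ and $h_t$. For a given $s$, the latter has conditional probability at most $\sum_\ell e^{-h_{s+1}}/\{\ell(\ell+1)\}=e^{-h_{s+1}}$. By Lemma~\ref{lem:budget}, the probability that any in-control window triggers an alarm is at most $\alpha/6+5\alpha/6=\alpha$. Even stages are symmetric, and the first claim follows.

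For the second claim, put
\[
d=\lceil(1+\ep/2)L^*\rceil,\qquad \widetilde d=\lceil(1+\ep/2)M^*\rceil,\qquad J=\lfloor\ep M^*/3\rfloor .
\]
Then $J\to\infty$, and eventually $L\ge d+J$ and $M\ge\widetilde d+J$. Discard the events bounded above, of total probability at most $\alpha+\beta$. Also discard the following two events and their counterparts for even stages.
\begin{itemize}
\item[--] For some $k$, the first $kJ$ observations entering $\bar X_J$ have centered average above $J^{-1/4}$. The probability is at most $\sum_{k\ge1}e^{-k\sqrt J/2}=o(1)$.
\item[--] The first $d$ observations of some disorder have sum below $d\theta_1-\sqrt{2d\log(K_0\log m)}$. The probability is at most $1/\log m$.
\end{itemize}
We show by induction that each alarm comes within $d$ steps after its change-point, and each readjustment within $\widetilde d$ steps. Suppose that this holds before stage $i=2k-1$. No in-control window triggers an alarm, so $\tau_i>\nu_i$. The first $J$ observations of each of the $k$ odd stages are then in control, and $r_J(\nu_i)=kJ$. Hence, uniformly in $k$,
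\[
U_{\nu_i}\le\theta_0+J^{-1/4}+w(J,kJ)=\theta_0+o(1).
\]
If the stage reaches $t=\nu_i+d$, take $s=\nu_i$ in \eqref{rule} and divide by $\sqrt{2d}$. The left side is at least
\[
(1-o(1))\sqrt{Id}-\sqrt{\log(K_0\log m)}\ \ge\ \bigl(\sqrt{1+\ep/2}-o(1)\bigr)\sqrt{\log n}.
\]
The right side is at most $(1+o(1))\sqrt{\log n}$, since $v_t\le n$. So the scheme signals. In an even stage, $v_t\le m+K_0\widetilde d=O(m\log m)$, and the same computation holds with $m$ in place of $n$. After the last readjustment all windows are in control, so no further signal occurs.
\end{proof}

By Proposition~\ref{prop:class}(2), the lengths \eqref{crit} are first-order necessary for normal data at small error probabilities, even when both means are known. Not knowing them therefore costs nothing to first order.

\appendix
\section{Limits of the self-correcting CUSUM}

The scheme of \cite{BM21} runs the CUSUM $W_t=S_t-\min_{s\le t}S_s$ and its mirror image in turn, restarting at each signal. Its thresholds are $\log(\E_Fe^{W_n}/\alpha)$ and $\log(\E_Ge^{\widetilde W_n}/\beta)$. The linear growth of these expectations is studied in \cite{BM25}. The lower bound needed here follows from
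\[
\E_Fe^{W_{t+1}}-\E_Fe^{W_t}=\E_F(1-e^{W_t+Y_{t+1}})^+\ge\P_F(W_t=0)\,\E_F(1-e^{Y_1})^+
\]
and $\P_F(W_t=0)\ge\pi:=\P_F(\sup_{j\ge1}S_j\le0)>0$. The thresholds are thus at least $\log(n/\alpha)-C$ and $\log(n/\beta)-C$.

\begin{proposition}
Let $F$ and $G$ be normal as in \eqref{crit}, and let $n\to\infty$. The probability that the scheme of \cite{BM21} tracks the configuration tends to zero in each of the following cases.
\begin{enumerate}
\item Two disorders are separated by at most $uI^{-1}\log n$ observations, where $u<1$ is fixed.
\item At least $n^\gamma$ disorders have length $L=\lfloor uI^{-1}\log n\rfloor$, where $0<\gamma<1$ and $1<u<(\sqrt\gamma+\sqrt{1+\gamma})^2$ are fixed.
\end{enumerate}
\end{proposition}

\begin{proof}
In Case 1, suppose that the alarm for the first of the two disorders falls inside it. During the gap, the readjustment CUSUM is bounded by the sum of two terms. One is the largest fall of $S_t$ over a final stretch of that disorder, which is $O_P(1)$ because the drift there is positive. The other is the largest fall inside the gap, which is at most $(u+o_P(1))\log n$ by the strong law. With probability tending to one, their sum is below the threshold.

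In Case 2, choose $\ep\in(0,1)$ with $(u-1+\ep)^2/(4u)<\gamma$. Let $s_1,\dots,s_L$ be the partial sums of $Y_t$ in one such disorder. The total $s_L$ is normal with mean $LI$ and variance $2LI$. It is independent of the bridge $s_k-ks_L/L$, whose maximal modulus is $o_P(\log n)$. So the event
\[
s_L\le(1-\ep)\log n,\qquad \max_k|s_k-ks_L/L|\le\tfrac13\ep\log n
\]
has probability $n^{-(u-1+\ep)^2/(4u)+o(1)}$. On this event, no increment of $S_t$ within the disorder exceeds $(1-\ep/3)\log n$.

Require in addition that every final stretch of the preceding in-control period has a nonpositive sum. This is an independent event of probability at least $\pi$. The combined events are independent across disorders, so at least one occurs with probability tending to one. If the scheme has tracked the configuration up to that disorder, its CUSUM is zero at the start and stays below the threshold until the end. Tracking then fails.
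\end{proof}

\end{document}
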